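\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title[Drift estimation in fractional SDE without ergodic theory]{Nonparametric Drift Estimation in Fractional SDE without Ergodic Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Comte and Marie on the Nadaraya-Watson estimator of the drift of a dissipative equation with additive fractional noise. A single variance bound for the Skorokhod integral is applied twice: to the kernel, which controls the numerator, and to an explicit test function, which controls the denominator. No ergodic theorem, invariant measure or density estimate is used. The argument is uniform in the bandwidth, so it also removes the assumption on the denominator under which the consistency and the rate were originally obtained.
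\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Let $X = X_{x_0}$ solve
\begin{equation}\label{sde}
X(t) = x_0 +\int_0^t b(X(s))ds +\sigma B(t),
\end{equation}
with $x_0\in\mathbb R$, $\sigma\neq 0$, and $B$ a fractional Brownian motion with Hurst index $H\in ]1/2,1[$. The problem is to recover $b(x)$, at a given $x\in\mathbb R$, from observations on a long time interval $[0,T]$.

For a drift which is linear in an unknown parameter, Hu, Nualart and Zhou \cite{HNZ} prove that a least squares estimator built on the Skorokhod integral is consistent. Kernel methods appear in Saussereau \cite{S} and in Comte and Marie \cite{CM}. Given a kernel $K$ and a bandwidth $h > 0$, put
\[
\varphi_h(y) := K\left(\frac{y - x}{h}\right)
\quad\textrm{and}\quad
\widehat f_{T,h}(x) :=\frac{1}{Th}\int_0^T\varphi_h(X(u))du.
\]
The estimators of \cite{CM} are
\[
\widehat b_{T,h}(x) :=\frac{1}{Th\widehat f_{T,h}(x)}\int_0^T\varphi_h(X(u))\delta X(u),
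\]
which involves a Skorokhod integral, and its pathwise approximation
\begin{multline*}
\widehat b_{T,h,\varepsilon}(x) :=\frac{1}{Th\widehat f_{T,h}(x)}\bigg(\int_0^T\varphi_h(X(u))dX(u)\\
-\alpha_H\sigma^2\int_0^T\int_0^u\varphi_h'(X(u))\frac{\Delta_\varepsilon(u)}{\Delta_\varepsilon(v)}(u - v)^{2H - 2}dvdu\bigg),
\end{multline*}
where $\varepsilon > 0$, $\Delta_\varepsilon := X_{x_0 +\varepsilon} - X_{x_0}$ and $\alpha_H := H(2H - 1)$. The main theorem of \cite{CM} is its Proposition 3.4, which bounds the errors of both estimators. Proposition 3.6 and Corollary 3.7 there deduce consistency and a rate for bandwidths $h(T)\to 0$.

The hard part is to keep $\widehat f_{T,h}(x)$ away from $0$. For fixed $h$, Comte and Marie make the solution Markovian by adjoining the past of the noise. They then use the unique ergodicity theorem of Hairer \cite{H} and the irreducibility theorem of Hairer and Ohashi \cite{HO}. For $h(T)\to 0$, they assume that the denominator has a positive limit (\cite{CM}, Assumption 3.5), and they check this by Hermite expansions for stationary Gaussian solutions and $x\neq 0$.

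Other tools are available for this step. The convergence of time averages follows from Garrido-Atienza, Kloeden and Neuenkirch \cite{GKN}. Their concentration is studied by Varvenne \cite{V}, Bertin et al. \cite{BKPV} and Amorino et al. \cite{ANPS}. The positivity of the limit needs a separate result, such as the lower bound of Li, Panloup and Sieber \cite{LPS} on the stationary density.

The present proof uses neither the existence of a limit nor its positivity. It starts from the identity
\begin{equation}\label{ito}
\int_{x_0}^{X(T)}\varphi(y)dy =\int_0^T\big(a(u)\varphi' + b\varphi\big)(X(u))du +\sigma\int_0^T\varphi(X(u))\delta B(u),
\end{equation}
where the random coefficient $a(u)$ lies between two positive constants for $u\geqslant 1$. We choose $\varphi$ so that the left-hand side is bounded below and $a(u)\varphi' + b\varphi\leqslant -1$ outside a small interval. The Skorokhod integral is only of order $T^H$, so $X$ must spend a time of order $T$ in that interval. The two inputs, namely (\ref{ito}) and the $T^H$ bound, are needed for the numerators anyway. Both are proved below from the basic rules of Malliavin calculus.

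Several ingredients are borrowed. Identity (\ref{ito}) is a rewriting of \cite{CM}, Proposition 2.7, which comes from Nualart \cite{N}, Proposition 5.2.3; Sottinen, S\"onmez and Viitasaari \cite{SSV} prove a Tanaka formula of the same kind. The variance bound is a sup-norm version of \cite{HNZ}, Proposition 4.4, and Comte and Marie \cite{CM2} (Remark 2.10) note that such a bound follows from the $L^2$ theory of the divergence. The bias bound and the comparison of the two estimators follow \cite{CM}. Two-sided bounds on the Malliavin derivative serve to estimate densities in Besal\'u, Kohatsu-Higa and Tindel \cite{BKT} and in \cite{CM2}. Finally, the test function imitates the Foster-Lyapunov method for Markov processes (see Meyn and Tweedie \cite{MT}), with an exponential barrier as in Hopf's lemma. The contribution here is to run that method on (\ref{ito}), with no Markov property, in place of the whole ergodic part of the proof.

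Section 2 states the tools, Section 3 states the results on the estimators, and Section 4 contains the remaining proofs.

\medskip\noindent
\textbf{Notations:}
\begin{enumerate}
\item $C_b^1(\mathbb R)$ is the space of bounded $C^1$ functions with bounded derivative, and $\|\varphi\|_{\rm Lip}$ is the Lipschitz constant of $\varphi$.
\item The letters $c$ and $C$ stand for positive deterministic constants, and $C$ may change from line to line. They never depend on $T$, $h$, $\varepsilon$ or $\theta$.
\item On the event $\{\widehat f_{T,h}(x) = 0\}$, both estimators are set to $0$, and any other quotient by $\widehat f_{T,h}(x)$ is set to $+\infty$.
\end{enumerate}

\section{Stochastic integrals and an occupation bound for fractional SDE}
The following condition is in force throughout. It is weaker than Assumption 2.10 of \cite{CM}, which also requires bounded derivatives of all higher orders.

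\begin{assumption}\label{ass_b}
$b\in C^1(\mathbb R)$, and $-L\leqslant b'\leqslant -M$ for some $L\geqslant M > 0$.
\end{assumption}

\subsection{The pathwise integral}
Since $b$ is Lipschitz, Picard's iteration converges, pathwise and in $L^2(\Omega)$, to the unique solution of (\ref{sde}). Like those of $B$, the paths of $X$ are locally H\"older continuous of some order greater than $1/2$. Their quadratic variation therefore vanishes. For $\varphi\in C_b^1(\mathbb R)$ and $t_k := kT/n$, Taylor's formula for a primitive of $\varphi$ gives
\begin{equation}\label{chain}
\int_0^T\varphi(X(u))dX(u) :=\lim_{n\to\infty}\sum_{k = 0}^{n - 1}\varphi(X(t_k))(X(t_{k + 1}) - X(t_k)) =\int_{x_0}^{X(T)}\varphi(y)dy.
\end{equation}

\subsection{The Skorokhod integral}
Let $\mathcal H$ be the completion of the step functions on $\mathbb R_+$ for
\[
\langle g_1,g_2\rangle_{\mathcal H} :=\alpha_H\iint g_1(u)g_2(v)|u - v|^{2H - 2}dudv.
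\]
It contains the functions for which this integral converges absolutely. The indicator of an interval of length $r$ has norm $r^H$, and $\mathbf 1_{[0,t]}\mapsto B(t)$ extends to an isonormal Gaussian process $\mathbf B$ on $\mathcal H$. Let $\mathbf D$ be the Malliavin derivative and $\delta$ its adjoint. The domain $\mathbb D^{1,2}$ of $\mathbf D$ carries the scalar product $\langle F,G\rangle_{1,2} :=\mathbb E(FG) +\mathbb E\langle\mathbf DF,\mathbf DG\rangle_{\mathcal H}$.

We use only the following facts, which hold for every isonormal process (see \cite{N}, Propositions 1.2.1, 1.2.3, 1.3.1 and 1.3.3).
\begin{itemize}
\item The operators $\mathbf D$ and $\delta$ are closed.
\item $\mathbf D\mathbf B(g) = g$, and $\mathbf D\varphi(F) =\varphi'(F)\mathbf DF$ if $F\in\mathbb D^{1,2}$ and $\varphi$ is $C^1$ with bounded derivative.
\item A finite sum $U =\sum_kF_kg_k$, with $F_k\in\mathbb D^{1,2}$ and $g_k\in\mathcal H$, is in the domain of $\delta$, and
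\begin{align}
\delta(U) & =\sum_k\big(F_k\mathbf B(g_k) -\langle\mathbf DF_k,g_k\rangle_{\mathcal H}\big),\label{div1}\\
\mathbb E(\delta(U)^2) &\leqslant\sum_{k,l}\langle F_k,F_l\rangle_{1,2}\langle g_k,g_l\rangle_{\mathcal H}.\label{div2}
\end{align}
\end{itemize}
As in \cite{CM}, $\int_0^TY\delta B :=\delta(Y\mathbf 1_{[0,T]})$ and $\int_0^TY\delta X :=\int_0^TYb(X)du +\sigma\int_0^TY\delta B$.

Define
\[
J(u,v) :=\mathbf 1_{v\leqslant u}\exp\left(\int_v^ub'(X(r))dr\right),
\quad
a(u) :=\alpha_H\sigma^2\int_0^uJ(u,v)(u - v)^{2H - 2}dv.
\]
For $v\leqslant u$, we have $e^{-L(u - v)}\leqslant J(u,v)\leqslant e^{-M(u - v)}$. Hence
\begin{equation}\label{elliptic}
a_0\mathbf 1_{u\geqslant 1}\leqslant a(u)\leqslant a_1,
\end{equation}
where $a_0 := H\sigma^2e^{-L}$ (keep only $v\in [u - 1,u]$) and $a_1 :=\alpha_H\sigma^2\int_0^\infty e^{-Mr}r^{2H - 2}dr$.

\begin{lemma}\label{derivative}
For every $u\geqslant 0$, $X(u)\in\mathbb D^{1,2}$ and $\mathbf DX(u) =\sigma J(u,\cdot)$. Moreover, $\|J(u,\cdot)\|_{\mathcal H}\leqslant M^{-H}$.
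\end{lemma}

\begin{proposition}\label{skorokhod}
For $\varphi\in C_b^1(\mathbb R)$ and $T > 0$, the process $\varphi(X)\mathbf 1_{[0,T]}$ is in the domain of $\delta$,
\begin{equation}\label{variance}
\mathbb E\left(\left|\int_0^T\varphi(X(u))\delta B(u)\right|^2\right)\leqslant\big(\|\varphi\|_\infty^2 +\sigma^2M^{-2H}\|\varphi'\|_\infty^2\big)T^{2H},
\end{equation}
and almost surely
\begin{equation}\label{conversion}
\int_0^T\varphi(X(u))\delta X(u) =\int_0^T\varphi(X(u))dX(u) -\int_0^Ta(u)\varphi'(X(u))du.
\end{equation}
\end{proposition}

Together, (\ref{chain}) and (\ref{conversion}) give (\ref{ito}).

\subsection{Time spent in a small interval}
The next statement takes the place of the ergodic theorem.

\begin{proposition}\label{occupation}
For every $R > 0$ there are $c,C > 0$ such that, for all $T\geqslant 1$ and all intervals $I = [m -\rho,m +\rho]\subset [-R,R]$ with $\rho > 0$,
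\[
\mathbb P\left(\int_0^T\mathbf 1_I(X(u))du\leqslant c\rho T\right)\leqslant C\rho^{-2}T^{2H - 2}.
\]
\end{proposition}

\section{Convergence of the Nadaraya-Watson estimator}
Fix $x\in\mathbb R$ and an arbitrary $h_0 > 0$. From now on, $K$ satisfies the following condition.

\begin{assumption}\label{ass_K}
$K\in C_b^1(\mathbb R)$ is nonnegative, vanishes outside $[-1,1]$ and has integral $1$.
\end{assumption}

\subsection{Why the denominator stays away from zero}

\begin{lemma}\label{denominator}
There are $c,C > 0$ such that, for all $T\geqslant 1$ and $h\in ]0,h_0]$,
\[
\mathbb P(\widehat f_{T,h}(x)\leqslant c)\leqslant Ch^{-2}T^{2H - 2}.
\]
\end{lemma}

\begin{proof}
Choose $\kappa,\eta > 0$ and $z$ with $K\geqslant\kappa$ on $[z -\eta,z +\eta]\subset [-1,1]$. Then $\varphi_h\geqslant\kappa\mathbf 1_I$, where $I$ has center $x + hz$ and radius $\rho = h\eta$. Apply Proposition \ref{occupation} with $R = |x| + h_0$.
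\end{proof}

\subsection{Error bounds, consistency and rate}
Put
\[
S_{T,h}(x) :=\frac{\sigma}{Th}\int_0^T\varphi_h(X(u))\delta B(u)
\quad\textrm{and}\quad
V_{T,h}(x) :=\frac{|S_{T,h}(x)|}{\widehat f_{T,h}(x)}.
\]
The following theorem contains Proposition 3.4 of \cite{CM}. The tail bound in (iii) and the factor $T^{-1}$ in (iv) are additions.

\begin{theorem}\label{main}
Under Assumptions \ref{ass_b} and \ref{ass_K}, there is $C > 0$ such that the following holds for all $T > 0$ and $h\in ]0,h_0]$.
\begin{enumerate}
\item[(i)] $|\widehat b_{T,h}(x) - b(x)|\leqslant\|b\|_{\rm Lip}h + V_{T,h}(x)$.
\item[(ii)] $\mathbb E(S_{T,h}(x)^2)\leqslant Ch^{-4}T^{2H - 2}$.
\item[(iii)] If $T\geqslant 1$ and $\theta > 0$, then
\[
\mathbb P(V_{T,h}(x) >\theta)\leqslant C(h^{-2} +\theta^{-2}h^{-4})T^{2H - 2}.
\]
In particular, for fixed $h$ and $\beta\in [0,1 - H[$, $T^\beta V_{T,h}(x)\to 0$ in probability as $T\to\infty$.
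\item[(iv)] If $b'$ is Lipschitz, then for every $\varepsilon > 0$, almost surely,
\[
|\widehat b_{T,h,\varepsilon}(x) -\widehat b_{T,h}(x)|\leqslant C\frac{\varepsilon h^{-2}\min(T^{2H - 2},T^{-1})}{\widehat f_{T,h}(x)}.
\]
\end{enumerate}
\end{theorem}

\noindent
\textbf{Remark.} Since $h_0$ is arbitrary, every fixed bandwidth is covered. An upper bound on $h$ is also implicit in the constant of \cite{CM}, Lemma 4.2, whose proof absorbs $h^{-2}$ into $Ch^{-4}$.

\begin{corollary}\label{rate}
Under Assumptions \ref{ass_b} and \ref{ass_K}, let $\gamma\geqslant 0$ and $h(T) > 0$ satisfy $h(T) = o(T^{-\gamma})$ and $T^{H - 1 +\gamma} = o(h(T)^2)$. Then
\[
T^\gamma|\widehat b_{T,h(T)}(x) - b(x)|\xrightarrow[T\to\infty]{\mathbb P} 0.
\]
If $b'$ is Lipschitz, the same holds for $\widehat b_{T,h(T),\varepsilon(T)}(x)$ whenever $\varepsilon(T) > 0$ is bounded.
\end{corollary}

The case $\gamma = 0$ is consistency. So Proposition 3.6 and Corollary 3.7 of \cite{CM} hold at every $x$, without Assumption 3.5 of that paper. We do not reprove the auxiliary results of \cite{CM} on the limit of the denominator, which are no longer needed.

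\medskip\noindent
\textbf{Example.} The bandwidth $h(T) = T^{-(1 - H)/3}$ allows every $\gamma\in [0,(1 - H)/3[$. With $\theta = Nh(T)$, the bound in (iii) becomes $C(h(T)^4 + N^{-2})$. Thus $\widehat b_{T,h(T)}(x) - b(x)$ is even $O_{\mathbb P}(T^{-(1 - H)/3})$.

\subsection{Special case of random initial conditions}
The estimator $\widehat b_{T,h}(x)$ is also applied in \cite{CM} to the stationary Ornstein-Uhlenbeck process. The following complement covers that example. It is not used elsewhere.

\begin{proposition}\label{random}
Theorem \ref{main}.(i)--(iii) and the first assertion of Corollary \ref{rate} remain true in each of these cases:
\begin{enumerate}
\item $X(0)$ is square integrable and independent of $B$;
\item $B$ is two-sided, $\mathcal H$ is built on $\mathbb R$, and $X$ is a stationary solution on $\mathbb R$ of $dX = b(X)dt +\sigma dB$.
\end{enumerate}
\end{proposition}

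\section{Proofs}

\subsection{Proof of Lemma \ref{derivative}}
Let $X^n$ be the Picard iterates, with $X^0 = x_0$. By induction and the chain rule, $\mathbf DX^n(u) =\sigma J^n(u,\cdot)$, where $J^0 = 0$ and
\[
J^{n + 1}(u,v) =\mathbf 1_{v\leqslant u}\left(1 +\int_v^ub'(X^n(r))J^n(r,v)dr\right),
\quad
|J^n(u,v)|\leqslant\mathbf 1_{v\leqslant u}e^{L(u - v)}.
\]
The function $J$ solves the limiting equation. By Fatou's lemma, the function $\ell(u) :=\limsup_n|J^n(u,v) - J(u,v)|$ satisfies $\ell(u)\leqslant L\int_v^u\ell(r)dr$ for $u\geqslant v$, so $\ell = 0$ by Gronwall's lemma. Dominated convergence and the closedness of $\mathbf D$ give $\mathbf DX(u) =\sigma J(u,\cdot)$.

Next,
\[
0\leqslant J(u,v)\leqslant\mathbf 1_{v\leqslant u}e^{-M(u - v)} =\int_0^\infty Me^{-Mr}\mathbf 1_{[u - r,u]}(v)dr.
\]
The norm of $\mathcal H$ is monotone on nonnegative functions. So, by the inequalities of Minkowski and Jensen, $\|J(u,\cdot)\|_{\mathcal H}\leqslant\int_0^\infty Me^{-Mr}r^Hdr\leqslant M^{-H}$.
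\qed

\subsection{Proof of Proposition \ref{skorokhod}}
Let $U =\sum_kF_k\mathbf 1_{I_k}$, where $F_k\in\mathbb D^{1,2}$ and the intervals $I_k$ form a finite partition of $[0,T[$. The numbers $\langle\mathbf 1_{I_k},\mathbf 1_{I_l}\rangle_{\mathcal H}$ are nonnegative and add up to $T^{2H}$. So (\ref{div2}) yields
\begin{equation}\label{step}
\mathbb E(\delta(U)^2)\leqslant T^{2H}\max_k\|F_k\|_{1,2}^2.
\end{equation}
Put $Y :=\varphi(X)$. By Lemma \ref{derivative}, $\mathbf DY(u) =\sigma\varphi'(X(u))J(u,\cdot)$ and
\[
\|Y(u)\|_{1,2}^2\leqslant\|\varphi\|_\infty^2 +\sigma^2M^{-2H}\|\varphi'\|_\infty^2.
\]
For $u\in [0,T]$ we have $J(u,\cdot)\leqslant e^{LT}J(T,\cdot)$. By dominated convergence, $Y : [0,T]\to\mathbb D^{1,2}$ is continuous, hence uniformly continuous.

With $t_k = kT/n$, the step processes $Y_n :=\sum_{k < n}Y(t_k)\mathbf 1_{[t_k,t_{k + 1}[}$ tend to $Y\mathbf 1_{[0,T]}$ in $L^2(\Omega;\mathcal H)$. By (\ref{step}) applied to $Y_n - Y_p$, the sequence $\delta(Y_n)$ is Cauchy in $L^2(\Omega)$. Since $\delta$ is closed, its limit is $\int_0^TY\delta B$. Now (\ref{step}) applied to $Y_n$ gives (\ref{variance}).

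Write $u_n := t_k$ for $u\in [t_k,t_{k + 1}[$. By (\ref{div1}) and (\ref{sde}),
\begin{multline*}
\int_0^TY_n(u)b(X(u))du +\sigma\delta(Y_n) =\sum_{k < n}Y(t_k)(X(t_{k + 1}) - X(t_k))\\
-\alpha_H\sigma^2\int_0^T\varphi'(X(u_n))\int_0^uJ(u_n,v)(u - v)^{2H - 2}dvdu.
\end{multline*}
Letting $n\to\infty$, with the same domination of $J$, gives (\ref{conversion}).
\qed

\subsection{Proof of Proposition \ref{occupation}}
No constant in this proof depends on $m$ or $\rho$. Put
\[
\mu :=\max_{[-R,R]}|b|,\quad
\lambda :=\frac{2\mu + 1}{a_0},\quad
r_0 :=\frac{\mu + 1}{M},\quad
g(r) := e^{\lambda(r_0 - r)}.
\]
Let $\chi(z) :=\sin(\pi z/2)$ on $[-1,1]$ and $\chi(z) :=\operatorname{sign}(z)$ elsewhere. The test function is
\[
\varphi(y) :=\chi\left(\frac{y - m}{\rho}\right)\big(1 + g(|y - m|)\big).
\]
It is $C^1$, including at $m$ because $\chi(0) = 0$. Also $\|\varphi\|_\infty\leqslant C$ and, since $\rho\leqslant R$, $\|\varphi'\|_\infty\leqslant C/\rho$.

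Take $y\notin I$ and put $r := |y - m|$. Then $\varphi'(y) = -\lambda g(r)$, and $b'\leqslant -M$ gives $\operatorname{sign}(y - m)b(y)\leqslant\mu - Mr$. Therefore
\[
a(u)\varphi'(y) + b(y)\varphi(y)\leqslant\mu - Mr + (\mu -\lambda a(u))g(r).
\]
If $u < 1$, the right-hand side is at most $\mu(1 + g(0))$. If $u\geqslant 1$, then by (\ref{elliptic}) it is at most
\[
\mu - Mr - (\mu + 1)g(r)\leqslant -1,
\]
because $Mr\geqslant\mu + 1$ when $r\geqslant r_0$, and $g(r)\geqslant 1$ when $r\leqslant r_0$. For $y\in I$, we simply use $a(u)\varphi'(y) + b(y)\varphi(y)\leqslant a_1\|\varphi'\|_\infty +\mu\|\varphi\|_\infty\leqslant C/\rho$. Altogether, there is a constant $C_1 > 0$ such that, for all $u\geqslant 0$ and $y\in\mathbb R$,
\begin{equation}\label{barrier}
a(u)\varphi'(y) + b(y)\varphi(y)\leqslant -1 +\frac{C_1}{\rho}\mathbf 1_I(y) + C_1\mathbf 1_{u < 1}.
\end{equation}

Since $\varphi(y)$ has the sign of $y - m$, we have $\int_m^{X(T)}\varphi(y)dy\geqslant 0$. The left-hand side of (\ref{ito}) is thus at least $-\|\varphi\|_\infty|x_0 - m|$. Inserting (\ref{barrier}) into (\ref{ito}) gives
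\[
\frac{C_1}{\rho}\int_0^T\mathbf 1_I(X(u))du\geqslant T - Z,
\]
where
\[
Z := C_1 +\|\varphi\|_\infty|x_0 - m| +\sigma\int_0^T\varphi(X(u))\delta B(u).
\]
By (\ref{variance}), and because $T\geqslant 1$ and $\rho\leqslant R$, we have $\mathbb E(Z^2)\leqslant C\rho^{-2}T^{2H}$. By Markov's inequality,
\[
\mathbb P\left(\int_0^T\mathbf 1_I(X(u))du\leqslant\frac{\rho T}{2C_1}\right)\leqslant\mathbb P\left(Z\geqslant\frac T2\right)\leqslant C\rho^{-2}T^{2H - 2}.
\]
This is the claim, with $c = 1/(2C_1)$.
\qed

\subsection{Proof of Theorem \ref{main}}
In (i) and (iv), we may assume $\widehat f_{T,h}(x) > 0$.

(i) By the definition of the integral with respect to $\delta X$,
\[
\widehat b_{T,h}(x) - b(x) =\frac{\int_0^T\varphi_h(X(u))(b(X(u)) - b(x))du}{\int_0^T\varphi_h(X(u))du} +\frac{S_{T,h}(x)}{\widehat f_{T,h}(x)}.
\]
The first term is an average of values $b(y) - b(x)$ with $|y - x|\leqslant h$, so its modulus is at most $\|b\|_{\rm Lip}h$.

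(ii) Apply (\ref{variance}) to $\varphi_h$ and use $h\leqslant h_0$:
\[
\mathbb E(S_{T,h}(x)^2)\leqslant\sigma^2\big(h_0^2\|K\|_\infty^2 +\sigma^2M^{-2H}\|K'\|_\infty^2\big)h^{-4}T^{2H - 2}.
\]

(iii) Let $c$ be as in Lemma \ref{denominator}. If $V_{T,h}(x) >\theta$, then $\widehat f_{T,h}(x)\leqslant c$ or $|S_{T,h}(x)| > c\theta$. The lemma bounds the probability of the first event, and (ii) with Markov's inequality bounds that of the second. For the last assertion, replace $\theta$ by $\theta T^{-\beta}$.

(iv) The noise cancels in $\Delta_\varepsilon$, so $\Delta_\varepsilon' = q\Delta_\varepsilon$ with
\[
q(r) :=\int_0^1b'(X(r) + z\Delta_\varepsilon(r))dz\leqslant -M.
\]
Hence $0 <\Delta_\varepsilon(r)\leqslant\varepsilon e^{-Mr}$ and $|q(r) - b'(X(r))|\leqslant\|b'\|_{\rm Lip}\varepsilon e^{-Mr}$. For $v\leqslant u$, the numbers $\Delta_\varepsilon(u)/\Delta_\varepsilon(v)$ and $J(u,v)$ are the exponentials of $\int_v^uq(r)dr$ and $\int_v^ub'(X(r))dr$. Both exponents are at most $-M(u - v)$, so the mean value theorem gives
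\[
G(u,v) :=\left|\frac{\Delta_\varepsilon(u)}{\Delta_\varepsilon(v)} - J(u,v)\right|\leqslant C\varepsilon e^{-Mv}e^{-M(u - v)}.
\]
By (\ref{conversion}) applied to $\varphi_h$,
\begin{align*}
Th\widehat f_{T,h}(x)|\widehat b_{T,h,\varepsilon}(x) -\widehat b_{T,h}(x)|
&\leqslant\alpha_H\sigma^2\frac{\|K'\|_\infty}{h}\int_0^T\int_0^uG(u,v)(u - v)^{2H - 2}dvdu\\
&\leqslant\frac{C\varepsilon}{h}\int_0^Te^{-Mr}r^{2H - 2}dr
\leqslant\frac{C\varepsilon}{h}\min(T^{2H - 1},1).
\end{align*}
Dividing by $Th\widehat f_{T,h}(x)$ ends the proof.
\qed

\subsection{Proof of Corollary \ref{rate}}
Write $h = h(T)$ and $\omega(T) := T^{H - 1 +\gamma}h^{-2}$. By hypothesis, $T^\gamma h\to 0$ and $\omega(T)\to 0$. For $\theta > 0$ and large $T$, Theorem \ref{main}.(iii) gives
\[
\mathbb P(T^\gamma V_{T,h}(x) >\theta)\leqslant C(1 +\theta^{-2})\omega(T)^2\longrightarrow 0.
\]
With (i), this proves the first assertion. By Lemma \ref{denominator}, the event $\{\widehat f_{T,h}(x) > c\}$ has probability tending to $1$. On it, (iv) gives $T^\gamma|\widehat b_{T,h,\varepsilon(T)}(x) -\widehat b_{T,h}(x)|\leqslant C\varepsilon(T)\omega(T)\to 0$.
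\qed

\subsection{Proof of Proposition \ref{random}}
In case (1), conditioning on $X(0)$ gives (\ref{ito}) and (\ref{variance}), since the constant in (\ref{variance}) does not involve $x_0$. After that, the initial value appears only in the term $\|\varphi\|_\infty|X(0) - m|$ of $Z$, which is bounded in $L^2(\Omega)$.

In case (2), let $X^{(n)}$ be the solution started from $0$ at time $-n$. As in the proof of Theorem \ref{main}.(iv), two solutions approach each other at exponential rate $M$. So, for $u\geqslant -n$,
\begin{align*}
|X^{(n + 1)}(u) - X^{(n)}(u)| &\leqslant e^{-M(u + n)}|X^{(n + 1)}(-n)|,\\
|X(u) - X^{(n)}(u)| &\leqslant e^{-M(u + n)}|X(-n)|.
\end{align*}
The laws of $X^{(n + 1)}(-n)$ and $X(-n)$ do not depend on $n$, and the former has a finite second moment. By the first line, $X^{(n)}$ converges in $L^2(\Omega)$ at each time, and almost surely locally uniformly. By the second, the limit is $X$.

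By Lemma \ref{derivative}, $\mathbf DX^{(n)}(u)$ is the function $v\mapsto\sigma\mathbf 1_{[-n,u]}(v)\exp(\int_v^ub'(X^{(n)}(r))dr)$. It converges pointwise to $\sigma J(u,v)$ and is dominated by $|\sigma|\mathbf 1_{v\leqslant u}e^{-M(u - v)}$, whose norm in $\mathcal H$ is at most $|\sigma|M^{-H}$. Since $\mathbf D$ is closed, Lemma \ref{derivative} holds for $X$, with $v$ ranging over $\mathbb R$. Now let the integrals in $v$ start at $-\infty$, in the definition of $a(u)$ and in Subsection 4.2. The bounds (\ref{elliptic}) are unchanged, and the proofs apply as written with $X(0)\in L^2(\Omega)$ in place of $x_0$.
\qed

\end{document}
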